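# A Kraft-type inequality for the context lengths of estimated context trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which lists of context lengths a context tree estimator can produce from an individual sequence of length $n$. Two estimators are treated: 1) penalized maximum likelihood (PML) with a penalty $\gamma=f(n)$ per context, where $f(n)\to\infty$ and $f(n)/n\to0$; 2) KT-based MDL with a tree code of a fixed number of bits per node, which amounts to a constant $\gamma$. With $N=n/\gamma$, the contexts $s$ of every estimate satisfy
$$\sum_s \frac{|s|}{\log(2+N/|s|)}\le(1+o(1))N .$$
Conversely, if this sum is at most $(1-\varepsilon)N$ for a tree and $n$ is large, an explicit sequence yields an estimate with at least as many contexts of length $\ge k$ as that tree, for all $k$ simultaneously. For MDL the converse assumes that the number of contexts is at most a small constant times $n$, and we show that a restriction of this kind is necessary. In particular, over an alphabet of size $\alpha$, the largest total length of the contexts of a BIC estimate is asymptotic to $2n/(\alpha-1)$. For fixed $0<\beta<1/2$, the largest number of BIC contexts of length at least $n^\beta$ is asymptotic to $2(1-\beta)n^{1-\beta}/(\alpha-1)$.

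## I. INTRODUCTION

A context tree estimator turns a sample into a list of contexts, the strings of past symbols on which the next symbol is judged to depend [1]. Most of the theory concerns random samples. The BIC estimator and the MDL estimator based on the Krichevsky–Trofimov (KT) assignment are consistent when candidate trees have depth $o(\log n)$ [2], and for finite tree sources BIC needs no such restriction [3]. An implementation, however, has to store whichever tree its input produces, so the range of an estimator over all inputs is also of interest.

For Markov order estimators this range was studied in [4]. Martín and Seroussi [5] showed that BIC and MDL context tree estimates have depth at most $n^{1/2+o(1)}$, and that repetitions of a string $a^db$ attain this exponent. They also observed that the argument used for Markov orders bounds the number of contexts. These bounds describe two extremes, a single long path and a bushy tree. They do not say how many long contexts can coexist, or whether a sample that supports many contexts of one length can also support contexts of other lengths.

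In this paper we ask for the joint constraints on all the context lengths. Kraft's inequality tells which lengths can occur together in a tree. We show that one more additive inequality tells, to first order, how many and how long the contexts of an *estimated* tree can be. A context of length $k$ uses up about $\gamma k/\log(N/k)$ symbols of the sample, and contexts of different lengths cannot share them. For PML this is the only obstruction. For MDL the same holds for trees with $o(n)$ contexts, while a further obstruction appears at linear size.

The closest results outside estimation are in string combinatorics. The irreducible longest-common-prefix values of a string sum to $O(n\log r)$, where $r$ is the number of runs in its Burrows–Wheeler transform [6]. A suffix tree has $O((n/d)\log(n/d))$ nodes at string depth $d$, and this is tight [7]. Our upper bound is an entropy estimate in the same spirit, with a weight for each length. The comparisons by pruning and grafting that we use are the standard ones behind context tree maximizing (see [2]). The use of long runs to force deep contexts comes from [5].

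Section II defines the estimators and Section III states the results. Sections IV–VI contain the proofs.

## II. CONTEXT TREES AND THEIR PROFILES

Let $A$ be an alphabet of size $\alpha\ge2$, with two fixed distinct symbols $a,b$. Logarithms are to base 2 unless indicated. A *context tree* $T$ is a finite full $\alpha$-ary tree of strings. Its root is the empty string $\lambda$, and the children of $v$ are the strings $cv$, $c\in A$, so the ancestors of a node are its suffixes. We write $S_T$ for the leaves, called *contexts* or permanent states, and $I_T$ for the internal nodes. Thus $|S_T|=1+(\alpha-1)|I_T|$.

Fix $x\in A^n$. An *occurrence* of $v$ is an index $i\in[1,n]$ such that $v$ is a suffix of $x_1\cdots x_{i-1}$. This occurrence *emits* $x_i$. Let $n_v(c)$ count the occurrences of $v$ that emit $c$, and put
$$n_v=\sum_c n_v(c),\qquad H(v)=\sum_c n_v(c)\log\frac{n_v}{n_v(c)} .$$
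Up to a term that does not depend on $T$, both criteria of [5] have the form
$$C_T(x)=\sum_{s\in S_T}L(s)+\sum_{v\in I_T}t(v)+\gamma|S_T| . \tag{1}$$

1) *PML.* Here $L=H$, $t=0$ and $\gamma=f(n)$, where $f(n)\to\infty$ and $f(n)/n\to0$. BIC is the case $f(n)=\frac{\alpha-1}{2}\log n$.

2) *MDL.* With $(z)_k=z(z+1)\cdots(z+k-1)$, we take the KT code length [8]
$$L(v)=-\log\frac{\prod_c(1/2)_{n_v(c)}}{(\alpha/2)_{n_v}} .$$
An internal node encodes one symbol when it is a proper prefix of $x$. In that case $t(v)=\log\alpha$, and otherwise $t(v)=0$. The tree is described with $\xi>0$ bits per node, so $\gamma=\alpha\xi/(\alpha-1)$. The natural code [9] has $\xi=1$. We use the standard redundancy bound (see [2], [8]): for some $c_0=c_0(\alpha)$,
$$H(v)\le L(v)\le H(v)+c_0\log(2n_v)\qquad(n_v\ge1). \tag{2}$$

The estimate $\hat T=\hat T(x)$ is any minimizer of (1), with no restriction on depth. We set
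$$N=n/\gamma,\qquad \kappa=(\alpha-1)\gamma,\qquad \Lambda=\lceil\log N\rceil .$$
Thus $\kappa$ is the penalty per internal node, and $N\to\infty$.

The *profile* of $T$ is the sequence $m_k(T)=|\{s\in S_T:|s|\ge k\}|$, $k\ge0$. A tree $T'$ *dominates* $T$ if $m_k(T')\ge m_k(T)$ for every $k$. Define
$$\varphi(k)=\frac{k}{\log(2+N/k)},\quad\varphi(0)=0,\qquad \Phi(T)=\sum_{s\in S_T}\varphi(|s|).$$
Since $\varphi$ is increasing, $\Phi$ is monotone under domination. Concavity of the logarithm gives $\varphi(zk)\le z^2\varphi(k)$ for $z\ge1$.

Let $I_T^{\ge k}$ be the set of internal nodes of length at least $k$. For integers $k\ge0$ and $g\ge1$,
$$(\alpha-1)|I_T^{\ge k}|\le m_k(T)\le 1+(\alpha-1+1/g)\,|I_T^{\ge k-g}| . \tag{3}$$
Indeed, $m_{j+1}(T)$ equals $(\alpha-1)|I_T^{\ge j}|$ plus the number of internal nodes of length $j$. This gives the left inequality. If $k>g$, the right one follows by choosing the $j\in[k-g,k)$ with the fewest internal nodes. If $k\le g$, it follows from the formula for $|S_T|$. Summation by parts in the left inequality yields
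$$(\alpha-1)\sum_{v\in I_T}\varphi(|v|)\le\Phi(T). \tag{4}$$
Finally, if $d\to\infty$ and $d\le N^{1/2+o(1)}$, then $\log(2+N/k)$ is asymptotic to $\log(N/d)$ uniformly for $d/\Lambda\le k\le d$. Hence
$$\sum_{k<d}\varphi(k)=(1+o(1))\,d\varphi(d)/2 . \tag{5}$$

## III. MAIN RESULTS

The first theorem constrains all the context lengths at once.

**Theorem 1.** *For both estimators, uniformly in $x\in A^n$,*
$$\Phi(\hat T(x))\le\Big(1+O\Big(\frac{\log\log N}{\log N}\Big)\Big)N . \tag{6}$$

Consequently, every tree dominated by an estimate satisfies (6). The second theorem is the converse.

**Theorem 2.** *For every $\varepsilon_0>0$ there is $\eta>0$ such that the following holds for all sufficiently large $n$. Let $T$ be a context tree with $\Phi(T)\le(1-\varepsilon_0)N$. In the MDL case assume also that $|S_T|\le\eta n$. Then $\hat T(x)$ dominates $T$ for some $x\in A^n$.*

A balanced tree with about $(1-\varepsilon)N\log\alpha$ leaves has $\Phi=(1-\varepsilon+o(1))N$. The next theorem therefore shows that the extra hypothesis for MDL cannot be dropped.

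**Theorem 3.** *For MDL there is $c_1=c_1(\alpha,\xi)>0$ such that $|S_{\hat T(x)}|\le1+(1-c_1)N\log\alpha$ for all $n$ and all $x\in A^n$.*

Theorems 1 and 2 reduce extremal questions about context lengths to optimization under a single constraint. We give two examples.

**Corollary 1.** *Fix $\varepsilon>0$, and let $d=d(n)$ be an integer with*
$$\log_\alpha N\le d\le(1-\varepsilon)\sqrt{N\log N/(\alpha-1)} .$$
*In the MDL case assume also that $d/\log n\to\infty$. Then*
$$\max_{x\in A^n}m_d(\hat T(x))=(1+o(1))\left(\frac Nd\log\frac Nd-\frac{(\alpha-1)d}{2}\right). \tag{7}$$

**Corollary 2.** *For both estimators,*
$$\max_{x\in A^n}\sum_{s\in S_{\hat T(x)}}|s|=(1+o(1))N\log N .$$

The two extremes considered in [5] are the endpoints of (7). At $d=\lceil\log_\alpha N\rceil$, a PML estimate can have $(1+o(1))N\log\alpha$ contexts, in contrast with Theorem 3. At the other end, (4)–(7) show that the largest depth is asymptotic to $\sqrt{N\log N/(\alpha-1)}$ for both estimators.

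Notice that domination cannot be replaced by containment in Theorem 2. The string $a^kb$ occurs at most $n/(k+1)$ times. By (9) below with $k=\lfloor d/2\rfloor$, the string $a^db$ can be an internal node of an estimate only if $d=O(\sqrt N)$. Yet $\Phi$ allows paths longer by a factor of order $\sqrt{\log N}$.

The more general tree codes of [5] charge between $\xi^-$ and $\xi^+$ bits for each added node. For these, Theorems 1 and 3 hold with $\xi=\xi^-$ and Theorem 2 holds with $\xi=\xi^+$, since the former use only pruning and the latter only grafting.

## IV. UPPER BOUNDS

A *branch* at $v$ is a finite set $U\ni v$ of strings ending in $v$ that is closed under taking suffixes of length at least $|v|$. Its *leaves* are the strings $cu\notin U$ with $c\in A$ and $u\in U$. For $u\in U$, the elements of $U$ ending in $u$ form a branch $U_u$. If $v$ is a leaf of a tree, making the strings of $U$ internal lowers (1) by the *profit*
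$$\Pi(U)=L(v)-\sum_{s\text{ leaf of }U}L(s)-\sum_{u\in U}t(u)-\kappa|U|=\sum_{u\in U}(\delta(u)-\kappa), \tag{8}$$
where $\delta(u)=L(u)-\sum_cL(cu)-t(u)$.

Write $I=I_{\hat T}$, and let $G(v)=\log\big(n_v!/\prod_cn_v(c)!\big)$. Recall that $G(v)\le H(v)$.

**Lemma 1.** *For every $v\in I$,*
$$\kappa|I_v|\le H(v). \tag{9}$$
*In the MDL case, moreover, $\kappa|I_v|\le G(v)$.*

*Proof.* Pruning $\hat T$ at $v$ cannot lower its cost, so $\Pi(I_v)\ge0$. For PML this gives (9) at once.

For MDL, the symbols emitted by $v$ are divided into groups. There is one group for each leaf of $I_v$, and a singleton for each $u\in I_v$ with $t(u)>0$. The sums subtracted from $L(v)$ in (8) are the KT code lengths of these groups. Put $\beta=\alpha/2\ge1$ and $P(k)=(1/2)_k/(\beta)_k$.

A group with counts $k_c$ and total $k$ has KT probability at most $\prod_cP(k_c)$, because $(\beta)_k\ge\prod_c(\beta)_{k_c}$. Also $P(k)P(k')\le P(k+k')$, because $(i+1/2)/(i+\beta)$ increases with $i$. The product of the probabilities of all the groups is thus at most $\prod_cP(n_v(c))$, and
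$$\kappa|I_v|\le\log\frac{(\beta)_{n_v}}{\prod_c(\beta)_{n_v(c)}} .$$
The sequence $(\beta)_k/k!=\prod_{i=1}^k(1+(\beta-1)/i)$ is submultiplicative, so the right side is at most $G(v)$. ∎

Inequality (9) compares $H(v)$ with the nodes that extend $v$ to the left. The next lemma bounds sums of the $H(v)$ by extending strings to the right.

**Lemma 2.** *Let $W$ be a finite nonempty set of strings, and let $\theta\ge0$ be a nondecreasing function of their lengths. Suppose that numbers $q(v)>0$ satisfy $\alpha\sum_{v\in W}q(v)\le1$ and $\theta(|v|)\log(1/q(v))\le1$ for all $v\in W$. Then*
$$\sum_{v\in W}\theta(|v|)H(v)\le n\Big(1+\max_{v\in W}\theta(|v|)\Big).$$

*Proof.* Each appearance of a string $vc$ in $x$, with $v\in W$, contributes $\theta(|v|)\log(n_v/n_v(c))\ge0$ to the sum. Group these appearances by their starting position.

Fix a starting position, and let $vc=y_1\cdots y_{|v|+1}$ be the longest such string starting there. Write $y^k=y_1\cdots y_k$. Since $n_\lambda=n$ and $n_{y^{k+1}}\le n_{y^k}(y_{k+1})$, the group contributes at most
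$$\theta(|v|)\sum_{k=0}^{|v|}\log\frac{n_{y^k}}{n_{y^k}(y_{k+1})}\le\theta(|v|)\log\frac{n}{n_v(c)} .$$
Let $m=m(v,c)$ be the number of starting positions that lead to the pair $(v,c)$. Then $m\le n_v(c)$ and $\sum_{v,c}m(v,c)\le n$. As $z\log(1/z)\le1$ for $z>0$,
$$m\log\frac n{n_v(c)}\le m\log\frac nm\le m\log\frac1{q(v)}+nq(v).$$
Multiply by $\theta(|v|)$ and sum over $(v,c)$. ∎

*Proof of Theorem 1.* We may assume $I\ne\emptyset$. At the root, (9) gives $|I|\le n\log\alpha/\kappa\le N$. Apply Lemma 2 to $W=I$ with $q=1/(\alpha N)$ and $\theta=1/\log(\alpha N)$. Together with (9), this gives
$$\sum_{u\in I}(|u|+1)=\sum_{v\in I}|I_v|\le\frac{N\log(2\alpha N)}{\alpha-1}\le\frac Q\alpha,\qquad Q=2N\log(2\alpha N).$$
In particular, $\hat T$ has depth at most $\sqrt Q$.

Now apply Lemma 2 again, with
$$q(v)=\frac{|v|+1}{Q},\qquad\theta(k)=\frac1{\log(Q/(k+1))} .$$
Here $\theta(|v|)\le2/\log Q$ on $I$. There are $1+(\alpha-1)|I_v|$ contexts below $v$, so by (9),
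$$\sum_{s\in S_{\hat T}}\sum_{k<|s|}\theta(k)\le\sum_{v\in I}\theta(|v|)\Big(1+\frac{H(v)}\gamma\Big)\le N\Big(1+\frac4{\log Q}\Big).$$
By the inequality of arithmetic and harmonic means and by $j!\ge(j/e)^j$, the inner sum is at least $|s|/\log(eQ/|s|)$. Finally, for $|s|\le\sqrt Q$,
$$\log(eQ/|s|)=\big(1+O(\log\log N/\log N)\big)\log(2+N/|s|).\qquad∎$$

*Proof of Theorem 3.* For small $\zeta>0$, call $v$ *balanced* if $G(v)>n_v(\log\alpha-\zeta)$. Let $P_k$ be the largest point probability of the uniform multinomial law with $k$ trials. Then $P_k\le1/2$ for $k\ge1$, and $P_k\to0$. A balanced string has $n_v\ge B$, where $B=B(\zeta)$ is the least $k\ge1$ with $k\zeta>-\log P_k$. We have $B>1/\zeta$, and hence $\zeta B>-\log P_B\to\infty$ as $\zeta\to0$.

Fix $\zeta$ so small that $\zeta B\ge4\alpha\kappa$, and that every distribution on $A$ of entropy above $\log\alpha-\zeta$ gives each symbol probability at least $1/(2\alpha)$. Since $G\le H$, if $v$ is balanced then $va$ and $vb$ each appear at least $B/(2\alpha)$ times in $x$.

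The strings that appear this often form a tree under the prefix order. Appearances of distinct leaves of this tree start at distinct positions, so it has at most $2\alpha n/B$ leaves. Balanced strings are branching nodes of this tree, so there are at most $2\alpha n/B$ of them.

Let $V$ consist of the unbalanced nodes of $I$ all of whose proper suffixes are balanced. No element of $V$ is a suffix of another, so $\sum_{v\in V}n_v\le n$. Every node of $I$ is balanced or ends in an element of $V$. By Lemma 1,
$$\kappa|I|\le\frac{2\alpha\kappa n}{B}+\sum_{v\in V}G(v)\le n\Big(\log\alpha-\frac\zeta2\Big).$$
Since $|S_{\hat T}|=1+\kappa|I|/\gamma$, the theorem follows. ∎

## V. SEQUENCES THAT ATTAIN THE BOUND

We now prove Theorem 2. Fix $0<\varepsilon\le1/10$ and let $n\to\infty$. All estimates are uniform in $T$. The constants in $O(\varepsilon)$ depend only on $\alpha$ and $\xi$. Other implied constants may also depend on $\varepsilon$.

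Call a string *profitable* if some branch at it has positive profit. We use the following two facts.

- If $v$ and all its suffixes are profitable, then $v\in I_{\hat T}$. Otherwise some suffix of $v$ is a leaf of $\hat T$, and grafting a branch there lowers the cost.
- Concavity of entropy gives $H(u)\ge\sum_cH(cu)$. So $\delta(u)\ge0$ for PML, and $\delta(u)\ge-O(\Lambda)$ for MDL by (2). In both cases, by (8), adding one node to a branch lowers its profit by at most $O(\kappa\Lambda)$.

The sequence will be made of records. In a typical record of length about $d$, some $\log(N/d)$ bits can be predicted only by looking back across a run of length $d$. These bits are the place where the run ends and a key that follows it. Filler symbols make the tree that reads them almost as expensive as the estimator will accept.

### A. Markers and runs

Put
$$h=\lceil\sqrt\Lambda\rceil,\qquad M=2h+4,\qquad p=\Lambda^2,\qquad g=\lceil7\log_\alpha\Lambda\rceil .$$
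A *marker* is one of the $2^h$ strings $ba^{h+1}bzb$ with $z\in\{a,b\}^h$. Each has length $M$. Reserve two markers $\mu_*$ and $\mu_0$, and call the others *private*. Let $\pi=ab^{p-M-1}\mu_0$, which has length $p$. A *run* is a string $\mu\pi^\ell$ with $\mu$ private.

The sequence $x$ consists of $\mu_*$, then a list of records each followed by one $b$, and then enough $b$'s to reach length $n$. We count the trailing $b$ in the length of a record. The records defined below have three properties:

- $a^{h+1}$ appears only inside written markers;
- $\mu_*$ is not used;
- $\mu_0$ is used only in runs, and each complete run is followed by $b$.

Therefore a marker appears in $x$ only where it was written. Also, no substring of a record of length at least $M$ is a prefix of $x$, so $t$ vanishes on such strings.

Let $u_k$ be the suffix of length $k$ of $\cdots\pi\pi\pi$. We call these strings the *trunk*. For $k\ge M$, an occurrence of $u_k$ lies at the end of the $\ell$th copy of $\pi$ in some run. Since $u_k$ contains no private marker, $k<\ell p+M$. This has two consequences.

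- (T1) For $k\ge M$ we have $n_{u_k}(b)\le n/k$, since $u_k$ emits $b$ only at the end of a run longer than $k$.
- (T2) If $k\bmod p\ge M$, then every occurrence of $u_k$ is an occurrence of $u_{k+1}$, so $\delta(u_k)=0$.

### B. One long path

Let $\varepsilon\sqrt{N\Lambda}\le D=O(\sqrt{N\Lambda})$, and put
$$K=\lceil1/\varepsilon\rceil,\qquad\Delta=p\Big\lceil\frac D{Kp}\Big\rceil,\qquad\sigma=\Big\lceil\frac{2(1+3\varepsilon)\kappa\Delta}{\log N}\Big\rceil .$$
The *comb* of depth $D$ consists of $\sigma$ copies of each record $\mu_i\pi^{i\Delta/p}$, $2\le i\le K+1$. The $\mu_i$ are distinct private markers used nowhere else.

**Lemma 3.** *The comb has length at most $(1+O(\varepsilon))\kappa D^2/\log N$. If it is part of $x$, then $u_k$ is profitable, and hence internal in $\hat T(x)$, for every $k<D$.*

*Proof.* The length is $(1+o(1))\sigma\Delta K(K+3)/2$, and $K\Delta=(1+o(1))D$.

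Suppose first that $\Delta\le k<K\Delta$. Put $i_0=\lfloor k/\Delta\rfloor+1$ and $m=K+2-i_0$. Let $U$ consist of the proper suffixes, of length at least $k$, of the $m$ records with $i\ge i_0$. This is a branch at $u_k$ of size at most $m\Delta+1+KM$. The $m$ records themselves are leaves of $U$. Each occurs $\sigma$ times and always emits $b$.

Write $\hat p_v=n_v(\cdot)/n_v$. The occurrences of $u_k$ are partitioned among the leaves $s$ of $U$, so
$$H(u_k)-\sum_sH(s)=\sum_sn_s\,\mathrm{KL}(\hat p_s\|\hat p_{u_k})\ge m\sigma\log\frac{n_{u_k}}{n_{u_k}(b)} .$$
The records with $i=K+1$ give $n_{u_k}\ge\sigma\Delta/p$. By (T1), the last ratio is at least $\sigma\Delta^2/(pn)=N^{1/2-o(1)}$. The right side is therefore at least $(1+3\varepsilon-o(1))m\kappa\Delta$.

By (T2), only $O(m\Delta M/p+KM)$ leaves of $U$ occur in $x$. Their total KT redundancy is $o(m\Delta)$ by (2). Hence
$$\Pi(U)\ge(3\varepsilon-o(1))m\kappa\Delta>0 .$$

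For $k=\Delta$ we have $m=K$, and this profit is at least $2\kappa\Delta$. For $k<\Delta$, add $u_k,\dots,u_{\Delta-1}$ to the branch at $u_\Delta$. By (T2) and the lower bounds on $\delta$, this costs at most $(1+o(1))\kappa\Delta$. ∎

### C. Many contexts of one length

For MDL, choose an integer constant $R_0$ so large that, for all $R\ge R_0$, the number
$$\rho=\big\lceil(1+3\varepsilon)\gamma(R+1)/\log\alpha\big\rceil \tag{10}$$
satisfies $\rho\ge1/\varepsilon$ and $c_0\log(2\rho)\le\varepsilon\gamma(R+1)$. For PML take $R_0=0$. Then $\rho\ge1/\varepsilon$ for large $n$, and there is no redundancy to consider. Put
$$d_0=\lceil(1+\varepsilon)(R_0+1)\log_\alpha N\rceil .$$

Let $d$ be an integer with $d_0\le d=O(\sqrt{N\Lambda})$. We define a set of records, called a *unit* of scale $d$, with its own private marker $\mu$. The unit is *short* if $d\le\Lambda^5$, and then $R=R_0$. Otherwise it is *long*, and $R=\Lambda^3$. Define $\rho$ by (10), and put
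$$Z=\frac N{(R+1)d\Lambda^3},\qquad
J=\begin{cases}1&\text{(short)},\\ \lfloor\min(Z,d/\Lambda^3)\rfloor&\text{(long)},\end{cases}
\qquad r=\lfloor\log_\alpha(Z/J)\rfloor .$$
Thus $Z/\alpha<J\alpha^r\le Z$. In a long unit $J\ge\Lambda^2$, and $r\ge1$ implies $J=\lfloor d/\Lambda^3\rfloor$.

For $w\in A^r$, define the *key* $[w]=w_1F_1\cdots w_rF_r$, where $F_i=b^{R+1}$ if $h$ divides $i$, and $F_i=b^R$ otherwise. Split it as $[w]=[w]_{<j}[w]_{\ge j}$, the second part starting at $w_j$. Call $j\in[1,r]$ *good* if $j\le r-g$ and none of $j,\dots,j+g-1$ is divisible by $h$. All but at most $g+gr/h=o(\Lambda)$ values of $j$ are good.

A short unit has one record
$$([w]\,\mu\,b^y)^\rho\,[w]$$
for each $w\in A^r$. Here $y$ is chosen so that $|[w]\mu b^y|=d+g(R+2)$, which is possible because $d\ge d_0$.

A long unit has $\rho$ copies of the record
$$\langle\ell\rangle\,b^{R'}\,[w]\,\mu\,\pi^{\ell_0+\ell}\,b\,[w]$$
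for each $w\in A^r$ and $0\le\ell<J$. Here the $\langle\ell\rangle$ are distinct strings in $\{ab,bb\}^\Lambda$, and
$$\ell_0=\lceil d/p\rceil,\qquad R'=\Big\lfloor\frac R{\alpha-1}\log_\alpha\frac J\Lambda\Big\rfloor .$$
Notice that $R=o(R')$ and $R'=O(\Lambda^4)$. Since $Jp\le d/\Lambda$, each of these records has length $(1+o(1))d$.

In both cases the length of the unit is
$$(1+O(\varepsilon))\,\frac{\gamma(R+1)J\alpha^rd}{\log\alpha}=\Theta(n/\Lambda^3). \tag{11}$$

**Lemma 4.** *Suppose that $x$ contains a unit of scale $d$. If the unit is long, suppose also that $x$ contains a comb of depth $D\ge(1+\varepsilon/2)d$. Then $\hat T(x)$ has at least $\nu_d$ internal nodes of length at least $d$ that contain $\mu$ and no other private marker. Here $\nu_d$ depends only on the parameters of the unit, and the length of the unit is at most $(1+O(\varepsilon))\kappa\varphi(d)\nu_d$.*

*Proof.* We place branches at certain strings, called *sites*. Each site begins with $\mu$, and each node of its branch contains exactly one private marker. Consequently no site is a proper suffix of another, and the branches at different sites are disjoint.

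*1) Predicting the key.* For each good $j$ and each value of $[w]_{<j}$, take the sites
$$v=\mu b^y[w]_{<j}\quad\text{(short)},\qquad v=\mu\pi^{\ell_0+\ell}b[w]_{<j},\ \ 0\le\ell<J\quad\text{(long)}.$$
An occurrence of $v$ starts at a written copy of $\mu$. In the long case $v$ determines $\ell$, because $\pi$ begins with $a$. So $v$ occurs exactly $\rho$ times for each value of $w_j\cdots w_r$. These occurrences are preceded by $[w]_{\ge j}$ and emit $w_j$.

Let $U$ consist of all $zv$ such that $z$ is a proper suffix of some $[w]_{\ge j}$. Take $u=zv\in U$, and let $i\ge1$ be the number of symbols among $w_j,\dots,w_r$ that lie outside $z$. Then $u$ emits each symbol $\rho\alpha^{i-1}$ times, so $H(u)=\rho\alpha^i\log\alpha$. Exactly $\alpha^i$ leaves of $U_u$ occur. Each occurs $\rho$ times and always emits the same symbol. Since $j$ is good,
$$|U_u|\le\sum_{k=0}^{i-1}(|F_{j+k}|+1)\alpha^{i-1-k}\le\alpha^i\,\frac{R+1+\alpha^{-g}}{\alpha-1} .$$
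By (2), (8) and the choice of $\rho$,
$$\Pi(U_u)\ge\alpha^i\big[(1+3\varepsilon)\gamma(R+1)-\gamma(R+1+\alpha^{-g})-\varepsilon\gamma(R+1)\big]\ge\varepsilon\gamma\alpha^i .$$
Thus every node of $U$ is profitable. At $u=v$ we have $i>g$, so $\Pi(U)\ge\varepsilon\gamma\Lambda^7$.

It remains to treat the proper suffixes of the sites. In a short unit $|v|\le2\Lambda^5$. The path from any suffix of $v$ to $v$ then costs $O(\kappa\Lambda^6)$, which is less than $\Pi(U)$.

In a long unit, fix $z'=b[w]_{<j}$, and let $u$ be a suffix of one of the $J$ sites $v_\ell=\mu\pi^{\ell_0+\ell}z'$. If $|u|\ge|\pi^{\ell_0}z'|$, then $u$ is a suffix of one of these sites at distance at most $p+M$. The branch at that site pays for the path.

Otherwise $u$ is a suffix of all $J$ sites. The paths from $u$ to them have at most $|v_{J-1}|+JM$ nodes altogether. This number is $O(J\Lambda^3)$, because $r\ge1$ here. The paths therefore cost $O(J\kappa\Lambda^4)$, while the $J$ branches have total profit at least $J\varepsilon\gamma\Lambda^7$. So $u$ is profitable in this case too.

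It follows that $U\subseteq I_{\hat T}$ for each of these sites. The nodes of $U$ with $i\le g$ have length at least $d$, by the choice of $y$ or $\ell_0$. There are at least $(R+1)\sum_{i=1}^g\alpha^{r-j+1-i}$ of them. Each good $j$ has $J\alpha^{j-1}$ sites, and so contributes at least
$$(1-\alpha^{-g})\,\frac{(R+1)J\alpha^r}{\alpha-1} \tag{12}$$
internal nodes of length at least $d$.

*2) Predicting the end of the run.* In a long unit, take also the sites $v=\mu\pi^{\ell_0+\ell}$ with $0\le\ell\le J-J/\Lambda$. Such a site occurs once in each record of the unit with index $\ell'\ge\ell$. It emits $b$ if $\ell'=\ell$, and $a$ otherwise. Let $U$ consist of all $zv$ such that $z$ is a proper suffix of some $\langle\ell\rangle b^{R'}[w]$.

Consider a node $u=zv$ for which $z$ is a suffix of some $b^{R'}[w]$. Let $i\ge0$ be the number of symbols among $w_1,\dots,w_r$ that lie outside $z$. Then $u$ occurs $\rho\alpha^i(J-\ell)$ times, and $\rho\alpha^i$ of these occurrences emit $b$. Hence
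$$H(u)\ge\rho\alpha^i\log(J/\Lambda)\ge(1+3\varepsilon)\kappa R'\alpha^i .$$
On the other hand,
$$|U_u|\le(R+2+R'+2\Lambda)\alpha^i=(1+o(1))R'\alpha^i .$$
The leaves $\langle\ell\rangle b^{R'}[w]v$ emit only $b$, and the other leaves emit only $a$. At most $(2\Lambda+1)\alpha^i$ leaves of $U_u$ occur, so their KT redundancy is $O(\Lambda^2\alpha^i)=o(R'\alpha^i)$. Therefore $\Pi(U_u)\ge\varepsilon\kappa R'\alpha^i$.

A suffix of $v$ that is longer than $\pi^{\ell_0+\ell}$ is within distance $M$ of $v$. It is profitable because $M\Lambda=o(R')$. The other suffixes of $v$ are trunk nodes of length at most $(1+o(1))d<D$, and Lemma 3 applies to them. So all the nodes $u$ considered are internal in $\hat T$.

These nodes have length at least $d$, and there are at least $R'\alpha^r$ of them per site. Their total number is at least
$$(1-o(1))\,\frac{(R+1)J\alpha^r}{\alpha-1}\,\log_\alpha\frac J\Lambda . \tag{13}$$

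*3) Counting.* Add (12) over the good $j$, and add (13) if the unit is long. We have
$$\log(J\alpha^r)=\log(N/d)-O(\log\Lambda),\qquad \log(N/d)\ge(1/2-o(1))\Lambda .$$
We may therefore take
$$\nu_d=(1-o(1))\,\frac{(R+1)J\alpha^r}{(\alpha-1)\log\alpha}\,\log(2+N/d).$$
Comparison with (11) completes the proof. ∎

### D. Proof of Theorem 2

Let $T$ have depth $d_T$, and let $\Phi(T)\le(1-\varepsilon_0)N$. By (4) and $\varphi(k)\ge k/\log(2+N)$, we have $d_T=O(\sqrt{N\Lambda})$. Let $P\subseteq I_T$ be the set of the $d_T$ proper suffixes of a longest context, and put $I'=I_T\setminus P$.

*Choice of the records.* Include a comb of depth
$$D=\big\lceil(1+3\varepsilon)\max(d_T,\varepsilon\sqrt{N\Lambda})\big\rceil .$$
Use the scales $\lceil(1+\varepsilon)^id_0\rceil$, $i\ge0$, and assign each $v\in I'$ to the least scale $d(v)\ge|v|+g$. As $g=o(d_0)$,
$$d(v)\le\max\big(d_0,(1+2\varepsilon)|v|\big).$$
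Only $O(\Lambda)$ scales are used, and every long one satisfies $(1+\varepsilon/2)d\le D$. At each scale $d$, include the least number of units whose values $\nu_d$ add up to at least $(1+\varepsilon)|\{v\in I':d(v)=d\}|$.

*Length.* By Lemma 3 and (5), the comb has length at most
$$(1+O(\varepsilon))\,\kappa\sum_{v\in P}\varphi(|v|)+O(\varepsilon)n .$$
By Lemma 4 and (11), the units have total length at most
$$(1+O(\varepsilon))\,\kappa\sum_{v\in I'}\varphi(d(v))+O(n/\Lambda^2),$$
where the last term allows for one extra unit per scale.

If $d(v)>d_0$, then $\varphi(d(v))\le(1+2\varepsilon)^2\varphi(|v|)$. The nodes with $d(v)=d_0$ are handled separately for the two estimators.

- For MDL, $\varphi(d_0)=O(1)$, so these nodes contribute $O(|S_T|)$. This is at most $\varepsilon n$ if $\eta$ is small enough.
- For PML, the nodes shorter than $(1-\varepsilon)\log_\alpha N$ number $O(N^{1-\varepsilon})$ and contribute $o(n)$. The others satisfy $d_0\le(1+3\varepsilon)|v|$, so $\varphi(d_0)\le(1+3\varepsilon)^2\varphi(|v|)$.

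By (4), the marker $\mu_*$ and all the records together have length at most
$$(1+O(\varepsilon))\gamma\Phi(T)+O(\varepsilon)n .$$
This is less than $n$ when $\varepsilon$ is small enough in terms of $\varepsilon_0$. By (11) there are $O(\Lambda^3)=o(2^h)$ units, so there are enough private markers. Thus $x\in A^n$ is well defined.

*Domination.* The nodes supplied by the trunk and by the different units are distinct. Fix $0\le k\le d_T$. The path $P$ has at most $d_T-k+g$ nodes of length at least $k-g$, and
$$D-k\ge1+(1+\varepsilon)(d_T-k+g).$$
Every $v\in I'$ with $|v|\ge k-g$ has $d(v)\ge k$. Lemmas 3 and 4 therefore give
$$|I_{\hat T}^{\ge k}|\ge1+(1+\varepsilon)|I_T^{\ge k-g}| .$$
Since $1/g\le\varepsilon$ for large $n$, the two inequalities in (3) yield $m_k(\hat T)\ge m_k(T)$. For $k>d_T$ we have $m_k(T)=0$. ∎

## VI. PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Put $B_1=(N/d)\log(N/d)$ and $B_2=(\alpha-1)d/2$. In the stated range, $B_1\to\infty$, $N/\varphi(d)=(1+o(1))B_1$, and $B_2/B_1\le(1-\varepsilon)^2+o(1)$.

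Suppose that $m=m_d(\hat T)\ge1$. Take $g=\lceil7\log_\alpha\Lambda\rceil$, so that $g\to\infty$ and $g=o(d)$. The tree $\hat T$ has an internal node of every length below $d-g$. By (3) it has at least $(m-1)/(\alpha-1+1/g)$ internal nodes of length at least $d-g$. Then (4) and (5) give
$$\Phi(\hat T)\ge(1-o(1))\,\varphi(d)\,(m-1+B_2).$$
Theorem 1 now gives the upper bound in (7).

For the lower bound, fix $0<\varepsilon'<1$ and put $m=\lfloor(1-\varepsilon')(B_1-B_2)\rfloor$ and $j=\lfloor\log_\alpha m\rfloor$. We have $m\le N\log\alpha<\alpha^{d+1}$, so $j\le d$. Form $T$ from a path to a node of length $d-j$. At that node attach a subtree with between $m$ and $m+\alpha$ leaves, all at distance $j$ or $j+1$ from it. Then $m_d(T)\ge m$, and by (5),
$$\Phi(T)\le(1+o(1))\,\varphi(d)\,(m+B_2)\le(1-\varepsilon_0)N$$
for some fixed $\varepsilon_0>0$. In the MDL case $|S_T|=O(B_1+d)=o(n)$, because $d/\log n\to\infty$. Apply Theorem 2 and let $\varepsilon'\to0$. ∎

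*Proof of Corollary 2.* The upper bound follows from Theorem 1 and $k\le\varphi(k)\log(2+N)$. The lower bound follows from Corollary 1 with $d=\Lambda^2$. ∎

The statements about BIC in the abstract follow by substituting $N=2n/((\alpha-1)\log n)$. For MDL, Theorems 2 and 3 show that the largest number of contexts is $\Theta(n)$, with a constant below the one allowed by (6). We have not determined that constant.

## REFERENCES

[1] J. Rissanen, "A universal data compression system," *IEEE Trans. Inf. Theory*, vol. 29, pp. 656–664, 1983.

[2] I. Csiszár and Zs. Talata, "Context tree estimation for not necessarily finite memory processes, via BIC and MDL," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1007–1016, 2006.

[3] A. Garivier, "Consistency of the unlimited BIC context tree estimator," *IEEE Trans. Inf. Theory*, vol. 52, pp. 4630–4635, 2006.

[4] L. Vitale, Á. Martín, and G. Seroussi, "Bounds on estimated Markov orders of individual sequences," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012.

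[5] Á. Martín and G. Seroussi, "Asymptotically tight bounds on the depth of estimated context trees."

[6] J. Kärkkäinen, D. Kempa, and M. Piątkowski, "Tighter bounds for the sum of irreducible LCP values," *Theoret. Comput. Sci.*, vol. 656, pp. 265–278, 2016.

[7] G. Badkobeh, P. Gawrychowski, J. Kärkkäinen, S. J. Puglisi, and B. Zhukova, "Tight upper and lower bounds on suffix tree breadth," *Theoret. Comput. Sci.*, vol. 854, 2021.

[8] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, pp. 199–207, 1981.

[9] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, pp. 653–664, 1995.
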